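\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf Synchronization of Multi-agent Systems over Finite Fields -
Exact Graph Conditions for Dynamic and Periodic Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical stabilizable linear agents over a finite field are known to synchronize under a static gain if the graph Laplacian has spectrum $(0,1,\dots,1)$. We replace this sufficient condition by necessary and sufficient ones. The graph is fixed and known, the agents are not nilpotent, and all run the same protocol on their relative measurements. The main result decides, for every such agent and every weighted digraph, whether a synchronizing linear time-invariant protocol of any order exists. The test compares the degree of an explicit polynomial of the graph with a rank of the agent's system matrix. For state coupling, we also give exact conditions for finite impulse response protocols, for periodic memoryless gains, and for static gains when the agent has one input or nonzero trace. With state coupling, periodic gains and one symbol of memory, stabilizable agents need only that zero be a simple Laplacian eigenvalue, a condition that no common protocol can avoid.
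\end{abstract}

\section{Introduction and Preliminaries} \label{sec:intro} \noindent
Finite-field networks model devices that store and exchange only a few symbols. They have been proposed for averaging and pose estimation in sensor networks~\cite{pbb}. Agreement in such a network is exact and occurs in finite time, which places strong algebraic demands on the communication graph.

Over the real numbers, synchronization of identical linear time-invariant (LTI) agents reduces to stabilizing one agent under several scalar gains, the Laplacian eigenvalues~\cite{fax}. This is a case of simultaneous stabilization~\cite{vv,gb}. Results for generic families of plants~\cite{gb} do not decide it, since here the plants are multiples of one another. Deadbeat synchronization is obtained in~\cite[Theorem~2]{tuna} for the Laplacian spectrum $(0,1,\dots,1)$. Finite-time consensus on other real graphs has been achieved through the minimal polynomial of the weight matrix~\cite{sh} and through time-varying gains~\cite{dai}.

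Over finite fields, scalar consensus is characterized in~\cite{pbb}, and related synchronization and leader-following problems are studied in~\cite{meng,lin}. For single-input agents with a static gain on an acyclic graph, \cite[Theorem~4.5]{xu} shows that the followers' in-degrees must be equal and nonzero. General graphs and multiple inputs are left there for further work. The closest result is due to Hengster-Movri\'c, Lehk\'y and Adib Yaghmaie~\cite[Theorem~2]{src}. If the Laplacian $L$ of $N$ agents has the characteristic polynomial
\begin{equation} \label{eq:old}
P_L(\lambda)=\lambda(\lambda-1)^{N-1},
\end{equation}
then every static gain $K$ with $A-BK$ nilpotent synchronizes the agents $(A,B)$ to a trajectory of $A$. That theorem does not say whether any other graph can be used.

This paper determines which graphs can be used, and makes two contributions. The first concerns time-invariant protocols. Theorem~\ref{Theo:lti} gives a closed-form necessary and sufficient condition for LTI protocols of arbitrary order, with any number of inputs and outputs. Theorem~\ref{Theo:fir} does the same for finite impulse response (FIR) protocols under state coupling. It follows that, up to scaling, \eqref{eq:old} is necessary for a static gain if the agent has one input or $\Tr A\neq0$. It is not necessary in general, even for static gains. Unlike the class~\eqref{eq:old}, the exact class of graphs depends on the agent.

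The second contribution concerns periodic protocols under state coupling. Theorem~\ref{Theo:per} characterizes the graphs on which memoryless periodic gains succeed. Theorem~\ref{Theo:cell} shows that with one symbol of memory the conclusion of~\cite[Theorem~2]{src} holds as soon as $0$ is a simple root of $P_L$. Over any field with at least three elements, every topology with a spanning tree can be given such weights in polynomial time. For static gains with several inputs and $\Tr A=0$, we give necessary conditions and a test for each gain, but no closed-form existence criterion.

Section~\ref{sec:region} reduces the network to a single agent. Section~\ref{sec:algebra} constructs protocols with a prescribed closed-loop polynomial. Sections~\ref{sec:lti} and~\ref{sec:per} treat LTI and periodic protocols. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\subsection{Agents over a Finite Field} \noindent
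Let $\F$ be a field with $q$ elements, $q$ any prime power, and let $\Fb$ be its algebraic closure. Eigenvalues are taken in $\Fb$, and $P_M$ denotes the characteristic polynomial of $M$. There are $N\ge2$ agents
\begin{equation} \label{eq:agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),
\end{equation}
with $x_i\in\F^n$, $u_i\in\F^m$, $y_i\in\F^\ell$. \textit{State coupling} means $C=I_n$. \textbf{Throughout, $A$ is not nilpotent, $\rank B=m$ and $\rank C=\ell$.} Nilpotent agents synchronize with zero input, and redundant inputs and outputs can be deleted.

The agent is \textit{stabilizable} if its uncontrollable part is nilpotent. Equivalently, $\rank[\mu I-A,\ B]=n$ for all nonzero $\mu\in\Fb$. In that case $A-BK$ is nilpotent for some $K$ over $\F$~\cite{xu,src}. \textit{Detectability} is the dual notion. With $d$ the delay variable, put
\begin{equation*}
a(d)=\det(I-dA)=1+a_1d+\dots+a_nd^n .
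\end{equation*}
For nonzero $\mu\in\Fb$ define
\begin{align*}
r_\mu&=\dim\ker(\mu I-A),\\
t_\mu&=\rank\begin{bmatrix}\mu I-A&-B\\ C&0\end{bmatrix}-n,
\end{align*}
and let $r=\max_{\mu\neq0}r_\mu\ge1$. One has $t_\mu\le\min(m,\ell)$, and $t_\mu=m$ under state coupling.

\subsection{Graphs and Protocols} \noindent
As in~\cite{src}, a weighted digraph is given by $E=[e_{ij}]\in\F^{N\times N}$ with $E\one=\one$, and $L=I_N-E$. The off-diagonal entries of $E$ are the edge-weights, and the row sums fix its diagonal. Agent $i$ measures only
\begin{equation*}
\zeta_i(k)=\sum\nolimits_jL_{ij}y_j(k).
\end{equation*}

\begin{Def}
A \textit{protocol} is a rule, common to all agents, that determines $u_i(k)$ from $\zeta_i(0),\dots,\zeta_i(k)$. It \textit{synchronizes} the network if, for all initial states, $x_1(k)=\dots=x_N(k)$ for all large $k$.
\end{Def}

Let $\tilde L$ be the map induced by $L$ on $\F^N/\spn(\one)$, so that $P_L(\lambda)=\lambda P_{\tilde L}(\lambda)$. Let $\Lambda=\{\lambda_1,\dots,\lambda_s\}$ be the set of its \textit{distinct} eigenvalues. We call $L$ \textit{nondegenerate} if $0\notin\Lambda$, that is, if $0$ is a simple root of $P_L$. In that case put
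\begin{equation*}
f(\lambda)=\prod\nolimits_{j=1}^s(1-\lambda/\lambda_j).
\end{equation*}
Its coefficients lie in $\F$, because $\lambda\mapsto\lambda^q$ permutes $\Lambda$.

\begin{Def}
For nondegenerate $L$ and $j\ge1$, let $g_j$ be the sum of the terms of degree less than $j$ in the power series $1/f(\lambda)$. The $j$-th \textit{index} of the graph is
\begin{equation*}
\kappa_j=s+\deg g_j .
\end{equation*}
\end{Def}

\begin{Lem} \label{Lem:index}
The index $\kappa_j$ is the least degree of a polynomial over $\Fb$ that is divisible by $\lambda^j$ and equals $1$ on $\Lambda$. It is attained by $\varphi_j=1-fg_j\in\F[\lambda]$. Moreover, $\kappa_j$ is nondecreasing in $j$, and
\begin{equation} \label{eq:kappa}
\max(s,j)\le\kappa_j\le s+j-1 .
\end{equation}
\end{Lem}

\begin{proof}
A polynomial equals $1$ on $\Lambda$ exactly when it has the form $1-fg$. It is then divisible by $\lambda^j$ exactly when $g\equiv g_j \pmod{\lambda^j}$, and such a $g$ has degree at least $\deg g_j$. The remaining claims follow from the definition and from $\lambda^j\mid\varphi_j\neq0$.
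\end{proof}

\section{Reduction to a Single Agent} \label{sec:region} \noindent
We begin with conditions that hold for all protocols, including nonlinear and time-varying ones.

\begin{Lem} \label{Lem:nec}
If some protocol synchronizes the network, then $L$ is nondegenerate and the agent is stabilizable and detectable. If that protocol is linear, the common trajectory is
\begin{equation} \label{eq:alpha}
\alpha(k)=A^k\sum\nolimits_iw_ix_i(0),
\end{equation}
where $w^\top L=0$ and $w^\top\one=1$.
\end{Lem}

\begin{proof}
If $\tilde L$ is singular, then $Lv=c\one$ for some $v\notin\spn(\one)$ and $c\in\F$. Take $\xi$ with $A^k\xi\neq0$ for all $k$, and let $x_i(0)=v_i\xi$. By induction on $k$, all agents measure the same signal $cCA^k\xi$ and apply the same input, and $x_i(k)-x_j(k)=(v_i-v_j)A^k\xi$. So they never synchronize.

Modulo the reachable subspace, $x_i-x_j$ evolves by $A$ whatever the inputs are. This forces stabilizability. If all initial states are unobservable, all agents measure zero and apply the same input, so $x_i-x_j$ again evolves by $A$. This forces detectability.

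The vector $w$ exists because $0$ is a simple root of $P_L$. Since $\sum_iw_i\zeta_i=0$, linearity gives $\sum_iw_iu_i=0$. Hence $\sum_iw_ix_i$ evolves by $A$, as in~\cite{src}.
\end{proof}

Thus every synchronizing protocol constructed below yields the same trajectory as~\cite[Theorem~2]{src}. An \textit{LTI protocol} has the form
\begin{equation} \label{eq:lti}
\begin{aligned}
z_i(k+1)&=A_cz_i(k)+B_c\zeta_i(k),\quad z_i(0)=0\in\F^\nu,\\
u_i(k)&=-C_cz_i(k)-D_c\zeta_i(k).
\end{aligned}
\end{equation}
Its transfer matrix is $K(d)=D_c+dC_c(I-dA_c)^{-1}B_c$. The protocol is \textit{FIR} if $K(d)$ is a polynomial, and \textit{static} if $K(d)$ is constant. Define
\begin{equation*}
M(\lambda)=\begin{bmatrix}A-\lambda BD_cC&-BC_c\\ \lambda B_cC&A_c\end{bmatrix}
\end{equation*}
and $\Phi(d,\lambda)=\det(I-dM(\lambda))$. With $G(d)=dC(I-dA)^{-1}B$, a Schur complement gives
\begin{equation} \label{eq:Phi}
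\Phi=a(d)\det(I-dA_c)\det\big(I_m+\lambda K(d)G(d)\big).
\end{equation}
The matrix $M(\lambda_j)$ is nilpotent exactly when $\Phi(d,\lambda_j)=1$. The next lemma is the usual modal decomposition~\cite{fax,src}, with a converse that assumes nothing about agreement of the $z_i$.

\begin{Lem} \label{Lem:modal}
If $M(\lambda)$ is nilpotent for all $\lambda\in\Lambda$, then~\eqref{eq:lti} synchronizes the network within $(N-1)(n+\nu)$ steps, even from arbitrary $z_i(0)$. Conversely, if~\eqref{eq:lti} synchronizes the network and is a minimal realization, then $M(\lambda)$ is nilpotent for all $\lambda\in\Lambda$.
\end{Lem}

\begin{proof}
Write $M(\lambda)=M_0+\lambda M_1$. Modulo the synchronized states, the network evolves by $I\otimes M_0+\tilde L\otimes M_1$. Triangularizing $\tilde L$ over $\Fb$ makes this matrix block triangular, with diagonal blocks $M(\lambda)$, $\lambda\in\Lambda$. This proves the first claim.

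For the converse, fix $\lambda\in\Lambda$, which is nonzero by Lemma~\ref{Lem:nec}. By linearity, agreement occurs from one time $k_0$ on for all initial agent states, including those over $\Fb$. Restricting to an eigenvector of $\tilde L$ shows that every trajectory $(x(k),z(k))=M(\lambda)^k(x(0),0)$ has $x(k)=0$ for $k\ge k_0$. For these $k$, we get $BC_cz(k)=0$ and $z(k+1)=A_cz(k)$. As $B$ is injective and $(C_c,A_c)$ is observable, $z(k_0)=0$.

The generalized kernel of $M(\lambda)$ therefore contains $\Fb^n\oplus0$, so it equals $\Fb^n\oplus\mathcal Z$ for some subspace $\mathcal Z$. Its invariance gives $\im(B_cC)\subset\mathcal Z$ and $A_c\mathcal Z\subset\mathcal Z$. As $C$ is surjective and $(A_c,B_c)$ is reachable, $\mathcal Z=\Fb^\nu$.
\end{proof}

In particular, under state coupling a static gain $K$ synchronizes the network if and only if $A-\lambda BK$ is nilpotent for all $\lambda\in\Lambda$.

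\section{Algebraic Details on the Closed-loop Polynomial} \label{sec:algebra} \noindent
The equations $\Phi(d,\lambda_j)=1$ are nonlinear in the protocol. This section exhibits a linear family of polynomials $\Phi$, all of which can be realized.

We use the polynomial approach to deadbeat control~\cite{kucera}. A fraction $QD^{-1}$ of matrices over $\F[d]$ is \textit{right coprime} if $[D^\top,\ Q^\top]^\top$ has full column rank at every $d\in\Fb$. Two standard facts are needed, both valid over any field; see~\cite{kucera} and~\cite[Ch.~6]{kailath}. First, two right coprime fractions of the same matrix differ by a unimodular right factor. Second, every rational $\ell\times m$ matrix has a right coprime \textit{Smith--McMillan} fraction
\begin{equation} \label{eq:sm}
(U\Sigma)(V\Psi)^{-1},\qquad \Psi=\diag(\psi_1,\dots,\psi_m).
\end{equation}
Here $U$ and $V$ are unimodular, $\Sigma$ is an $\ell\times m$ diagonal matrix with entries $\epsilon_j$, and $\epsilon_j\mid\epsilon_{j+1}$, $\psi_{j+1}\mid\psi_j$. For indices $j\le m$ beyond the rank, we set $\epsilon_j=0$ and $\psi_j=1$.

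\begin{Lem} \label{Lem:assign}
Let the agent be stabilizable and detectable. There are $\delta_0=a,\delta_1,\dots,\delta_m\in\F[d]$ with the following properties.
\begin{itemize}
\item[a)] $\delta_j(0)=0$ for $j\ge1$, and $\delta_j(1/\mu)\neq0$ whenever $\mu\neq0$ and $r_\mu\le j\le t_\mu$.
\item[b)] For any $c_0,\dots,c_m\in\F[d]$ with $c_0(0)=1$, some LTI protocol has
\begin{equation} \label{eq:family}
\Phi(d,\lambda)=\sum\nolimits_{j=0}^mc_j(d)\,\delta_j(d)\,\lambda^j .
\end{equation}
If $c_0=1$, this protocol is FIR and its $A_c$ is nilpotent.
\item[c)] Under state coupling, $\delta_j\mid d^ja$ for all $j$, and $\delta_j=d^j$ for $j\ge r$.
\end{itemize}
\end{Lem}

\begin{proof}
By stabilizability, $[I-dA,\ -dB]$ has full row rank at every $d\in\Fb$. Hence some unimodular $W$ over $\F[d]$ satisfies
\begin{equation} \label{eq:W}
\begin{bmatrix}I-dA&-dB\\0&I_m\\C&0\end{bmatrix}W=
\begin{bmatrix}I_n&0\\ *&D\\ *&Q\end{bmatrix},
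\end{equation}
which defines $D$ and $Q$. The first two block rows show that $\det D$ is a nonzero constant times $a$. The last block column gives $Q=GD$, so $Q(0)=0$. By detectability, the left side has full column rank everywhere, so $QD^{-1}$ is right coprime. Pairing the first block row with each of the other two gives, for $\mu\neq0$,
\begin{equation} \label{eq:ranks}
\rank D(1/\mu)=m-r_\mu,\qquad \rank Q(1/\mu)=t_\mu .
\end{equation}
After a unimodular change of the last $m$ columns of $W$, we have $D=V\Psi$ and $Q=U\Sigma$ as in~\eqref{eq:sm}. Normalize the nonzero $\epsilon_j$ to be monic, and normalize $\psi_j(0)=1$, so that $\psi_1\cdots\psi_m=a$. Define
\begin{equation*}
\delta_j=\epsilon_1\cdots\epsilon_j\,\psi_{j+1}\cdots\psi_m .
\end{equation*}

\textit{a)} From $Q(0)=0$ we get $\epsilon_1(0)=0$. By~\eqref{eq:ranks} and the divisibility relations, $\psi_j(1/\mu)=0$ exactly for $j\le r_\mu$, and $\epsilon_j(1/\mu)\neq0$ exactly for $j\le t_\mu$. The claim follows.

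\textit{b)} Consider the $m\times m$ matrix
\begin{equation*}
H=\begin{bmatrix}
h_1&h_2&\cdots&h_m\\
-\lambda\epsilon_1&\psi_2&&\\
&\ddots&\ddots&\\
&&-\lambda\epsilon_{m-1}&\psi_m
\end{bmatrix},
\end{equation*}
where $h_j=c_{j-1}\psi_j$ for $j<m$ and $h_m=c_{m-1}\psi_m+\lambda c_m\epsilon_m$. The cofactor of $h_j$ is $\lambda^{j-1}\epsilon_1\cdots\epsilon_{j-1}\psi_{j+1}\cdots\psi_m$. Thus $\det H$ is the right side of~\eqref{eq:family}. Furthermore,
\begin{equation*}
H=X_0\Psi+\lambda Y_0\diag(\epsilon_1,\dots,\epsilon_m).
\end{equation*}
Here $X_0$ is $I_m$ with its first row replaced by $(c_0,\dots,c_{m-1})$. The matrix $Y_0$ has $-1$ on the subdiagonal, $c_m$ in position $(1,m)$, and zeros elsewhere.

Let $S$ be the $m\times\ell$ matrix with ones on its main diagonal and zeros elsewhere, so that $S\Sigma=\diag(\epsilon_1,\dots,\epsilon_m)$. Put
\begin{equation*}
X=X_0V^{-1},\qquad Y=Y_0SU^{-1}.
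\end{equation*}
These are polynomial matrices with $XD+\lambda YQ=H$ and $\det X\det D=c_0a$. Since $c_0(0)=1$, the matrix $X(0)$ is invertible. Therefore the recursion
\begin{equation} \label{eq:arma}
X(d)\,u_i=-Y(d)\,\zeta_i
\end{equation}
is causal, with $K=X^{-1}Y$.

Realize~\eqref{eq:arma} by storing past values of $\zeta_i$ and $u_i$. Then $A_c$ is block triangular, with a nilpotent shift and the block companion matrix of $X(0)^{-1}X$ on its diagonal. Hence $\det(I-dA_c)=\det X/\det X(0)=c_0$. By~\eqref{eq:Phi},
\begin{equation*}
\Phi=\det X\,\det(I+\lambda X^{-1}YQD^{-1})\,\det D=\det H .
\end{equation*}
If $c_0=1$, then $A_c$ is nilpotent and $K$ is a polynomial.

\textit{c)} For $C=I$, the polynomial matrix $Q/d$ has rank $m$ at every $d\neq0$, by~\eqref{eq:ranks}. At $d=0$ it equals $BD(0)$, which also has rank $m$. Thus $\epsilon_j=d$ for all $j$. Finally, $\psi_j$ has no roots for $j>r$, so it equals $1$.
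\end{proof}

\section{Synchronization by LTI Protocols} \label{sec:lti} \noindent
We can now prove the main result.

\begin{Theo} \label{Theo:lti}
Some LTI protocol~\eqref{eq:lti} synchronizes the agents~\eqref{eq:agent} if and only if $L$ is nondegenerate, the agent is stabilizable and detectable, and
\begin{equation} \label{eq:main}
\kappa_{r_\mu}\le t_\mu\quad\text{for every eigenvalue $\mu\neq0$ of $A$.}
\end{equation}
Under state coupling, \eqref{eq:main} reads $\kappa_r\le m$.
\end{Theo}

\begin{proof}
\textit{Necessity.} Lemma~\ref{Lem:nec} gives all conditions except~\eqref{eq:main}. Take a minimal realization of the protocol and an eigenvalue $\mu\neq0$ of $A$. By Lemma~\ref{Lem:modal}, the polynomial
\begin{equation*}
\varphi(\lambda)=\mu^{-(n+\nu)}\det(\mu I-M(\lambda))
\end{equation*}
equals $1$ on $\Lambda$. We use twice that the determinant of a polynomial matrix vanishes at a point to an order at least the corank at that point.

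First, $\mu I-M(0)$ annihilates $\ker(\mu I-A)\oplus0$. Hence $\lambda^{r_\mu}\mid\varphi$. Second, consider
\begin{equation*}
\Gamma(\eta)=\begin{bmatrix}
\mu I-A&-B&0&0\\
C&0&0&-\eta I_\ell\\
0&0&\mu I-A_c&-B_c\\
0&I_m&C_c&D_c
\end{bmatrix}.
\end{equation*}
The submatrix in block rows and columns $2$ and $4$ has determinant $\pm\eta^\ell$, and its Schur complement is $\mu I-M(1/\eta)$. So $\det\Gamma(\eta)$ is a nonzero constant times $\eta^\ell\varphi(1/\eta)$, whose order at $\eta=0$ is $\ell-\deg\varphi$. The first $n+\ell$ rows of $\Gamma(0)$ have rank $n+t_\mu$, so $\Gamma(0)$ has corank at least $\ell-t_\mu$. Therefore $\deg\varphi\le t_\mu$, and Lemma~\ref{Lem:index} gives~\eqref{eq:main}.

\textit{Sufficiency.} Let $\mathcal J$ be the set of all $g\in\F[d]$ such that
\begin{equation} \label{eq:ideal}
g\equiv\sum\nolimits_{j=0}^mc_j\delta_j\lambda^j \pmod{f(\lambda)}
\end{equation}
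for some $c_0,\dots,c_m\in\F[d]$. This is an ideal of $\F[d]$, and it contains $\delta_0=a$.

Every root of $a$ is $1/\mu$ for an eigenvalue $\mu\neq0$ of $A$. For this $\mu$, put $g=\prod_{j=r_\mu}^{t_\mu}\delta_j$. By~\eqref{eq:main}, the polynomial $\varphi_{r_\mu}$ of Lemma~\ref{Lem:index} involves only powers $\lambda^j$ with $r_\mu\le j\le t_\mu$. Since $g\equiv g\varphi_{r_\mu}\pmod f$, it follows that $g\in\mathcal J$. By Lemma~\ref{Lem:assign}a), $g(1/\mu)\neq0$.

A generator of $\mathcal J$ therefore has no root in $\Fb$, so $1\in\mathcal J$. Choose the $c_j$ in~\eqref{eq:ideal} for $g=1$. Setting $d=0$ and $\lambda=\lambda_1$ gives $c_0(0)=1$. Lemma~\ref{Lem:assign}b) now supplies a protocol with $\Phi(d,\lambda)=1$ for all $\lambda\in\Lambda$, and Lemma~\ref{Lem:modal} completes the proof.
\end{proof}

The proof is constructive. One computes~\eqref{eq:sm}, solves the $s$ linear equations~\eqref{eq:ideal} over $\F[d]$ with $g=1$, and implements~\eqref{eq:arma}. The graph enters only through $f$.

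\begin{Rem} \label{Rem:cases}
Let $L$ be nondegenerate and the agent stabilizable and detectable.
\begin{itemize}
\item The case $s=1$ is
\begin{equation} \label{eq:scaled}
P_L(\lambda)=\lambda(\lambda-c)^{N-1},\qquad c\in\F\setminus\{0\},
\end{equation}
which is~\eqref{eq:old} up to scaling. Then $\kappa_j=j$ by~\eqref{eq:kappa}, while coprimeness and~\eqref{eq:ranks} give $r_\mu\le t_\mu$. So~\eqref{eq:main} always holds.
\item If $m=1$ or $\ell=1$, then~\eqref{eq:main} forces $s=1$. No LTI protocol, of any order, goes beyond~\eqref{eq:scaled}.
\item Under state coupling with $r=1$, the condition is $s\le m$. Each input allows one distinct eigenvalue, which need not lie in $\F$.
\end{itemize}
\end{Rem}

The protocols closest to that of~\cite{src} are the FIR ones, $u_i(k)=-\sum_{j=0}^hK_j\zeta_i(k-j)$. They need exactly one more condition.

\begin{Theo} \label{Theo:fir}
Under state coupling, some FIR protocol synchronizes the network if and only if $L$ is nondegenerate, $(A,B)$ is stabilizable, $\kappa_r\le m$, and
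\begin{equation} \label{eq:gap}
a_1=\dots=a_{s-1}=0 .
\end{equation}
\end{Theo}

\begin{proof}
\textit{Necessity.} By Theorem~\ref{Theo:lti}, only~\eqref{eq:gap} remains. A minimal realization of an FIR protocol has nilpotent $A_c$, so $\Phi(d,0)=a(d)$. The entries of $M(\lambda)$ are affine in $\lambda$, so the coefficient of $d^j$ in $\Phi$ has degree at most $j$ in $\lambda$. For $j\ge1$ it vanishes at the $s$ points of $\Lambda$. For $1\le j<s$ it is therefore identically zero, and $\lambda=0$ gives $a_j=0$.

\textit{Sufficiency.} Let $\mathcal J_0$ be the ideal of those $g$ that satisfy~\eqref{eq:ideal} with $c_0=0$. We have $s\le\kappa_r\le m$. The polynomial $\varphi_1$ involves only $\lambda,\dots,\lambda^s$, and $\varphi_r$ involves only $\lambda^r,\dots,\lambda^m$. By Lemma~\ref{Lem:assign}c), the congruences
\begin{equation*}
d^sa\equiv d^sa\,\varphi_1,\qquad d^m\equiv d^m\varphi_r \pmod f
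\end{equation*}
show that $d^sa$ and $d^m$ lie in $\mathcal J_0$. So does their greatest common divisor $d^s$. By~\eqref{eq:gap}, $d^s$ divides $1-a$, so $1-a\in\mathcal J_0$. Thus~\eqref{eq:ideal} holds with $g=1$ and $c_0=1$, and Lemmas~\ref{Lem:assign}b) and~\ref{Lem:modal} apply.
\end{proof}

For static gains this yields a converse of~\cite[Theorem~2]{src}, and extends~\cite[Theorem~4.5]{xu} from acyclic graphs to all graphs.

\begin{Cor} \label{Cor:static}
Assume state coupling.
\begin{itemize}
\item[a)] If $m=1$ or $\Tr A\neq0$, then a synchronizing static gain exists if and only if $(A,B)$ is stabilizable and~\eqref{eq:scaled} holds.
\item[b)] The conditions of Theorem~\ref{Theo:fir} are necessary for a static gain. Whenever they hold, some agent with the same $a$, $m$ and $r$, possibly of higher order, is synchronized on $L$ by a static gain.
\end{itemize}
\end{Cor}

\begin{proof}
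A static gain is FIR, so the conditions of Theorem~\ref{Theo:fir} are necessary. In a) they force $s=1$, since $s\le m$ and $a_1=-\Tr A$. Conversely, under~\eqref{eq:scaled} take $K=K_0/c$ with $A-BK_0$ nilpotent, as in~\cite{src}.

For b), let $K(d)=\sum_{j=0}^hK_jd^j$ be the protocol constructed in Theorem~\ref{Theo:fir}. Extend the agent's state to $(x(k),\dots,x(k-h))$. This appends a shift register, which changes neither $a$ nor $m$ nor any $r_\mu$. The static gain $[K_0,\dots,K_h]$ for the extended agent has the closed-loop polynomial $\det(I-dA+\lambda dBK(d))$. By~\eqref{eq:Phi} this is $\Phi$, which equals $1$ on $\Lambda$.
\end{proof}

Thus, for stabilizable agents, no stronger necessary condition for static gains can be stated in terms of $L$, $a$, $m$ and $r$ alone.

\section{Synchronization by Periodic Protocols} \label{sec:per} \noindent
This section assumes state coupling and a common clock. Let $\cR$ be the reachable subspace of $(A,B)$ and let $\cU=\im A^n\neq0$. Let $\Pi$ be the projection onto $\cU$ along $\ker A^n$, and let $A_1=A|_{\cU}$.

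Since $\F$ is finite, the invertible map $A_1$ has finite order. Hence $A_1^{-1}$ is a power of $A_1$, and $\Pi$ is a power of $A$. If $(A,B)$ is stabilizable, then $\cU\subset\cR$, so the columns of $A_1^j\Pi B$, $0\le j<n$, span $\cU$.

\subsection{Memoryless Gains} \noindent
Consider the protocol of~\cite{src} with a scheduled gain,
\begin{equation} \label{eq:per}
u_i(k)=-K_k\zeta_i(k),\qquad K_k\in\F^{m\times n}.
\end{equation}
As in real finite-time consensus~\cite{dai}, we remove the Laplacian eigenvalues one at a time. The difficulty is that an eigenvalue may lie in a large extension of $\F$, while the gains must stay in $\F$.

\begin{Theo} \label{Theo:per}
Some periodic sequence of gains~\eqref{eq:per} synchronizes the network if and only if $L$ is nondegenerate, $(A,B)$ is stabilizable, and at least one of the following holds:
\begin{itemize}
\item[i)] $A|_{\cR}$ is singular;
\item[ii)] every irreducible factor of $P_L$ over $\F$ has degree at most $m$.
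\end{itemize}
These conditions are also necessary for aperiodic sequences.
\end{Theo}

\begin{proof}
\textit{Necessity.} Lemma~\ref{Lem:nec} gives the first two conditions. Suppose i) fails, and let $\lambda\in\Lambda$. Restricting to an eigenvector of $\tilde L$ shows that a finite product of the matrices $A-\lambda BK_k$ vanishes. All of them preserve $\cR\otimes\Fb$, so one of them is singular there. Its determinant on that subspace is a polynomial in $\lambda$ over $\F$, of degree at most $m$, with nonzero constant term. This gives ii).

\textit{Sufficiency.} It is enough to find, for each $\lambda\in\Lambda$, a vanishing product of matrices $A-\lambda BK$ with gains over $\F$. Indeed, take a complete $\tilde L$-invariant flag $(\mathcal V_j)$ over $\Fb$. The gains chosen for the eigenvalue on $\mathcal V_j/\mathcal V_{j-1}$ move the error from $\mathcal V_j\otimes\Fb^n$ into $\mathcal V_{j-1}\otimes\Fb^n$. Concatenate them for $j=N-1,\dots,1$, and repeat periodically.

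If $\lambda\in\F$, use $K_0/\lambda$ for $n$ steps, with $A-BK_0$ nilpotent. Otherwise, put $\F'=\F(\lambda)$ and $\cU'=\cU\otimes\F'$. Let $\cS$ be the set of maps $\Pi Z|_{\cU'}$, where $Z$ is a product of matrices $A-\lambda BK$. Since $\Pi$ is itself such a product, $\cS$ is closed under multiplication, and it suffices to show that $0\in\cS$. By finiteness, $\cS$ contains the inverse of each of its invertible elements.

\textit{Step 1: $\cS$ contains $SL(\cU')$.} It contains $A_1^{\pm1}$, and hence, for all $j\ge0$ and all $\F$-linear $K:\cU\to\F^m$, the map
\begin{equation*}
A_1^j(A_1-\lambda\Pi BK)A_1^{-j-1}=I-\lambda A_1^j\Pi BKA_1^{-j-1}.
\end{equation*}
Choose a basis of $\cU$ among the columns of the matrices $A_1^j\Pi B$. In this basis, $\cS$ contains $I+c\lambda\mathbf e_i\mathbf e_j^\top$ for all $i,j$ and all $c\in\F$. As $1+\lambda\neq0$, we may conjugate by powers of $I+\lambda\mathbf e_i\mathbf e_i^\top$. For $i\neq j$ this gives $I+c\lambda(1+\lambda)^h\mathbf e_i\mathbf e_j^\top$ for all $h\ge0$. Products of these give $I+\beta\mathbf e_i\mathbf e_j^\top$ for every $\beta\in\lambda\F[1+\lambda]=\F'$. Such matrices generate $SL(\cU')$. If $\dim\cU=1$, the claim is trivial.

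\textit{Step 2: $\cS$ contains a singular map.} Suppose first that i) fails, so that ii) holds and $\cR=\cU$. Then $A_1^{-1}B$ is injective, so $KA_1^{-1}B$ can be any $m\times m$ matrix over $\F$. By ii), it can be given the eigenvalue $1/\lambda$. Then $A_1-\lambda BK$ is singular.

Now suppose that i) holds. Take a nonzero functional $\theta:\cR\to\F$ with $\theta A=0$ on $\cR$. It vanishes on $\cU=A\cU$. It does not vanish on $\im B$, since $\cR=\im B+A\cR$. Also $\Pi B\neq0$. A vector space is not the union of two proper subspaces, so some $b\in\im B$ has $\theta b=1$ and $\Pi b\neq0$.

Choose a functional $\rho:\cU\to\F$ with $\rho\Pi b=-1$, and a gain with $BK=-b(\rho\Pi+\theta)$ on $\cR$. Under $A-\lambda BK$, for $x\in\cR\otimes\F'$, the pair $(v,y)=(\Pi x,\theta x)$ evolves by
\begin{equation*}
T(v,y)=\big(A_1v+\lambda(\rho v+y)\Pi b,\ \lambda(\rho v+y)\big).
\end{equation*}
If $T(v,y)=0$, then $\rho v+y=0$, hence $v=0$ and $y=0$. So $T$ is invertible on $\cU'\oplus\F'$ and has finite order. Moreover,
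\begin{equation*}
T(0,1)=\lambda(\Pi b,1),\qquad T^2(0,1)=\lambda(A_1\Pi b,0).
\end{equation*}
Take $j\ge1$ with $T^{j+2}=I$. Then $T^j(A_1\Pi b,0)=(0,1/\lambda)$. Hence $\Pi(A-\lambda BK)^j$ annihilates the nonzero vector $A_1\Pi b\in\cU$.

\textit{Step 3.} Let $Z_0\in\cS$ be singular, and let $Z_1\in\cS$ have minimal rank. If $Z_1\neq0$, some $Z_2\in SL(\cU')$ maps a line of $\im Z_1$ into $\ker Z_0$. Then $Z_0Z_2Z_1\in\cS$ has smaller rank, a contradiction. So $0\in\cS$.
\end{proof}

This proof gives no polynomial bound on the period.

\subsection{Gains with One or Two Memory Cells} \noindent
A \textit{cell} stores one element of $\F$ and is not transmitted. The following construction combines the moving coordinates of~\cite{ss} with the use of an annihilating polynomial of the graph matrix, as in~\cite{sh}.

\begin{Theo} \label{Theo:cell}
Under state coupling, some protocol synchronizes the network if and only if $L$ is nondegenerate and $(A,B)$ is stabilizable. In that case a periodic linear protocol with one cell per agent does so. With two cells, $n^2(N-1)+n$ steps suffice.
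\end{Theo}

\begin{proof}
Necessity is Lemma~\ref{Lem:nec}. For sufficiency, put $\hat x_i(k)=A_1^{-k}\Pi x_i(k)$ and $B_k=A_1^{-k-1}\Pi B$. Then
\begin{equation*}
\hat x_i(k+1)=\hat x_i(k)+B_ku_i(k),
\end{equation*}
and agent $i$ knows $\sum_jL_{ij}\hat x_j=A_1^{-k}\Pi\zeta_i$. The sequence $B_k$ is periodic, and the columns of any $n$ consecutive terms span $\cU$. Choose a basis of $\cU$ among these columns. Fix a basis vector $b$, and let $\xi\in\F^N$ collect the $b$-coordinates of the $\hat x_i$. Whenever $b$ is a column of $B_k$, agent $i$ can add any scalar it knows to $\xi_i$, leaving its other coordinates unchanged.

Let $\chi=P_{\tilde L}/P_{\tilde L}(0)$. Since $\chi(0)=1$ and $\deg\chi=N-1$, there are $\beta_\tau\in\F$ with
\begin{equation*}
\chi(\lambda)=(1+\lambda)^{N-2}+\lambda\sum\nolimits_{\tau=0}^{N-2}\beta_\tau(1+\lambda)^\tau .
\end{equation*}
Run rounds $\tau=0,\dots,N-2$ at times when $b$ is a column of $B_k$, with zero input in between. In round $\tau$, agent $i$ adds $\beta_\tau(L\xi)_i$ to its cell, which is initially zero. If $\tau<N-2$, it also adds $(L\xi)_i$ to $\xi_i$. In the last round it instead adds the updated content of the cell to $\xi_i$, and clears the cell.

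If $\xi^0$ is the initial value, round $\tau$ starts from $(I+L)^\tau\xi^0$, so the final value is $\chi(L)\xi^0$. This lies in $\spn(\one)$, because $\chi(\tilde L)=0$. After all basis vectors have been treated, the $\Pi x_i$ agree. Then $n$ steps of zero input remove the components in $\ker A^n$. From then on all measurements and cells are zero, so the schedule may be repeated periodically.

With a second cell holding the scalar to be added, a round can start at any time and last $n$ steps, because $b$ is a combination of the columns of any $n$ consecutive $B_k$. There are at most $n(N-1)$ rounds, which gives the bound.
\end{proof}

\subsection{Graph Topologies} \noindent
Finding edge-weights that satisfy~\eqref{eq:old} is the main design difficulty in~\cite{pbb,src}. For the protocols of Theorem~\ref{Theo:cell}, the corresponding problem is easy.

\begin{Cor} \label{Cor:top}
Let $q\ge3$. A digraph has nonzero weights on all its edges $(i,j)$, $i\neq j$, that make $L$ nondegenerate if and only if it has a directed spanning tree. Such weights can be found with $\mathcal O(N^3)$ field operations per edge.
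\end{Cor}

\begin{proof}
Without a spanning tree, two strongly connected components receive no information from outside. They give two singular diagonal blocks in a block triangular form of $L$, so $0$ is a multiple root of $P_L$.

Otherwise, start with unit weights on a spanning tree and zero weights elsewhere. In a suitable ordering, $L$ is triangular with diagonal $(0,1,\dots,1)$, so $\det\tilde L=1$. Insert the remaining edges one at a time. A weight $e_{ij}$ adds the rank-one term $e_{ij}\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top$ to $L$. Hence $\det\tilde L$ is affine in $e_{ij}$, and it is nonzero at $e_{ij}=0$. Of any two nonzero values of $e_{ij}$, at least one keeps it nonzero.
\end{proof}

\begin{Rem}
The linear map $L\mapsto\tilde L$ is onto the $(N-1)\times(N-1)$ matrices, and~\eqref{eq:old} says that $\tilde L-I$ is nilpotent. There are $q^{h^2-h}$ nilpotent $h\times h$ matrices over $\F$~\cite{fh}. So~\eqref{eq:old} holds for a fraction $q^{-(N-1)}$ of all weighted graphs. Theorem~\ref{Theo:cell} covers the fraction $\prod_{j=1}^{N-1}(1-q^{-j})$, which exceeds $1/4$ for all $N$ and $q$.
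\end{Rem}

\section{Numerical Examples} \label{sec:ex} \noindent
All examples use state coupling. None of their graphs satisfies~\eqref{eq:scaled}.

\subsection{Static and Dynamic Protocols} \noindent
Over $\F_3$, let $B=I_2$ and
\begin{equation*}
L=\begin{bmatrix}0&0&0\\2&1&0\\0&1&2\end{bmatrix},\qquad \Lambda=\{1,-1\}.
\end{equation*}
For $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the static gain $K=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ synchronizes the network, since $(A-\lambda BK)^2=(1-\lambda^2)I$.

For $A=\diag(1,0)$ the trace is nonzero, so all static and FIR protocols fail. However, $\kappa_1=2=m$, so Theorem~\ref{Theo:lti} applies. With superscripts denoting components, the first-order protocol
\begin{equation*}
u_i^{1}(k)=-u_i^{1}(k-1)-\zeta_i^{2}(k),\qquad u_i^{2}(k)=\zeta_i^{1}(k)
\end{equation*}
gives $\Phi=1+(\lambda^2-1)d^2$, which equals $1$ on $\Lambda$.

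\subsection{Dependence on the Eigenvalues} \noindent
Over $\F_5$, let $A=B=I_2$, so that $r=m=2$. For $s=2$ one has $g_2=1+(\lambda_1^{-1}+\lambda_2^{-1})\lambda$. Hence a synchronizing LTI protocol exists for $\Lambda=\{1,4\}$, but not for $\Lambda=\{1,2\}$. If $A$ is replaced by $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, then $r=1$ and both spectra are allowed.

\subsection{Periodic Gains} \noindent
Over $\F_2$, the directed $3$-cycle has $P_L=\lambda(\lambda^2+\lambda+1)$. Let $A=\left[\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. Every LTI protocol fails, since $s=2>m$, but condition i) of Theorem~\ref{Theo:per} holds.

Repeat the gains $[0\ 0]$, $[1\ 0]$, $[1\ 1]$. For either $\lambda\in\Lambda$, the first step maps every state to a multiple of $(1,1)$, and the next three steps give
\begin{equation*}
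(1,1)\mapsto(1,1+\lambda)\mapsto(1+\lambda,0)\mapsto(0,0).
\end{equation*}
As $\tilde L$ is diagonalizable over $\Fb$, the network synchronizes in four steps. For the integrator $A=B=1$ on the same graph, both i) and ii) fail, so no sequence of gains~\eqref{eq:per} works. One cell is enough by Theorem~\ref{Theo:cell}.

\section{Conclusion} \label{sec:concl} \noindent
For non-nilpotent, stabilizable and detectable agents on a fixed nondegenerate graph, the inequalities $\kappa_{r_\mu}\le t_\mu$ decide whether a common LTI protocol can synchronize the network. The graphs of~\cite{src} are, up to scaling, exactly those that serve all such agents. Under state coupling, periodic gains and one memory cell reach every graph on which any common protocol can succeed. We have not determined when a static gain exists for a multi-input agent with zero trace, nor the least order or period of a synchronizing protocol.

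\end{document}
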